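# A short proof of consistency for Poisson Approximate Likelihoods in compartmental models of epidemics

Claude

*Autonomous unpublished manuscript*

## Abstract

Whitehouse, Whiteley and Rimella introduced Poisson Approximate Likelihoods (PALs) for partially observed stochastic compartmental models. Their main theorem states that maximum PAL estimators are strongly consistent as the population grows. We give a short, self-contained proof which treats prevalence data and aggregated incidence data together. It rests on one inequality: the update step of the PAL filter moves the intensity by no more than the residual. A maximiser of the PAL has vanishing residuals, so its filter follows the deterministic version of the model, and this identifies its limit points. No contrast function or uniform law of large numbers is needed. The original assumptions must be read with some uniformity in the parameter. Two examples show that the theorem is false without it, and our statement also records what remains true in that case.

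## 1 Introduction

The likelihood of a partially observed stochastic epidemic model is a sum over all histories of the population, and is usually too costly to evaluate. The PAL of Whitehouse, Whiteley and Rimella [10] replaces it by a product of Poisson probabilities, whose means come from a recursive filter. Theorem 1 of [10] justifies this replacement. As the population size $n$ grows, with the time horizon fixed, any maximiser of the PAL approaches the set of parameters which reproduce the limiting data.

The proof in [10] has the following plan.

- **Contrast 1.** Prove a law of large numbers for the data.
- **Contrast 2.** Find the limit of the filter at every parameter value.
- **Contrast 3.** Show that the rescaled log-PAL converges uniformly to a contrast function.
- **Contrast 4.** Deduce convergence of the maximisers, and interpret the limit set.

Most of the work lies in the middle two steps. The filter divides by its predicted means and the PAL takes their logarithms. These means can vanish, so their zeros must be compared across parameter values and population sizes, for each type of data. Appendix B of [10] carries out the plan in sixteen lemmas and seven propositions.

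Our plan removes both middle steps.

- **Residual 1.** Prove a law of large numbers for the data.
- **Residual 2.** Observe that the true parameter fits the rescaled data perfectly in the limit, so a maximiser does too.
- **Residual 3.** Show that a filter with vanishing residuals follows the deterministic model.

We never need the limit of the filter at a parameter which fits badly. The ratios in the update step enter only as weights bounded by one, so it does not matter whether they converge. The proof has three short lemmas, and its only probabilistic tools are Markov's inequality and the Borel–Cantelli lemma.

The statement needs one correction. As printed, the assumptions of [10] let certain rate and Lipschitz constants depend arbitrarily on the parameter. Under that literal reading the theorem is false, for both types of data. We prove it when the constants do not depend on the parameter, and more generally under a continuity condition which this implies. There is no other restriction. Immigration, emigration, misreporting, spurious counts, empty compartments and non-identifiable parameters are all allowed, as in [10].

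Section 2 reviews related work. Sections 3 and 4 define the models and the filter. Section 5 states the theorem and outlines its proof, and section 6 gives the counterexamples. Complete proofs are in appendices A and B.

## 2 Connections to the literature

#### Consistency of approximate likelihoods for epidemics

The models, the algorithms and the consistency statement are due to [10], which is the closest earlier work. We know of no other proof of that statement. The published correction [11] concerns AIC values in a data example.

Rimella et al. [7] follow the contrast function plan for categorical approximations to individual-based models. Whitehouse [9] proves asymptotic exactness of a related filter with unknown reporting rates, by induction in time. Pein, Rimella and Romano [5] use the PAL to test for changepoints in closed populations, and obtain detection rates. We use no result from any of these papers.

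#### Comparison with a perfect fit

It is classical to prove consistency by comparing two divergences from the data, one at the estimator and one at the truth. For multinomial models see Rao [6, section 5e] and Birch [1]. Passing from a likelihood inequality to Hellinger distance is also standard; see van de Geer [8]. Brøns and Keiding [2] use a notion of convergence which keeps track of zero coordinates, as we do in appendix B.2. The extra difficulty here is that the fitted means depend on the data through the filter.

#### Residuals and deterministic limits

Writing an update as a prediction plus a gain applied to the residual goes back to Kalman [3]. The identifiability argument in [10, section B.5] already uses the fact that the limiting PAL update does nothing when data and prediction agree exactly. Our contribution is a stable form of that fact, lemmas 1 and 2, and the observation that it can replace the analysis of the contrast function. The law of large numbers is a discrete-time relative of Kurtz's theorem [4]. It is proved with fourth moments in [10], and we give a shorter version of that argument.

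## 3 Models

### 3.1 Notation

An *array* is a vector, a matrix, or a finite list of these. We write $\|a\|$ for the sum of the absolute values of its entries and $\operatorname{supp}(a)$ for the set of positions of its non-zero entries. Bracketed superscripts label entries. A bare superscript $n$ or $k$ indexes a sequence. The entrywise product is $\odot$, and $\mathbf 1$ is the vector of ones. A $\mathrm{Pois}(a)$ array has independent Poisson entries with means $a$. For a non-zero $u\in\mathbb R^m_{\ge0}$, put $\eta(u)=u/\|u\|$.

### 3.2 Latent Compartmental Model

There are $m$ compartments and a fixed horizon $T$. The rates and probabilities below depend on a parameter $\theta\in\Theta$, which we display only when needed.

For each $t$ and each probability vector $\eta$, let $K_{t,\eta}$ be a row-stochastic $m\times m$ matrix. Define the matrix of mean flows out of $u\in\mathbb R^m_{\ge 0}$ by

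$$
\Phi_t(u)^{(i,j)}=u^{(i)}K_{t,\eta(u)}^{(i,j)}\quad(u\ne0),\qquad \Phi_t(0)=0 .
$$

Then $\|\Phi_t(u)\|=\|u\|$, and $\Phi_t(su)=s\Phi_t(u)$ for $s>0$.

The initial counts $x_0$ have mean $\lambda_{0,n}$, where $\|\lambda_{0,n}\|=n$. Each time step consists of emigration, transition and immigration:

$$
\bar x_{t-1}^{(i)}\sim\mathrm{Bin}\big(x_{t-1}^{(i)},\delta_t^{(i)}\big),\qquad
Z_t^{(i,\cdot)}\sim\mathrm{Mult}\big(\bar x_{t-1}^{(i)},K^{(i,\cdot)}_{t,\eta(\bar x_{t-1})}\big),\qquad
x_t=Z_t^\top\mathbf 1+\hat x_t .
$$

Here $\hat x_t\sim\mathrm{Pois}(\alpha_{t,n})$, and $Z_t=0$ if $\bar x_{t-1}=0$. The draws at each stage are conditionally independent given the earlier stages.

### 3.3 Observation models

In both cases the data are written $y=(y_1,\dots,y_R)$.

**Case (I): prevalence data.** Here $R=T$. At time $t$, each individual in compartment $i$ is independently detected with probability $q_t^{(i)}$. If detected, it is reported in compartment $j$ with probability $G_t^{(i,j)}$, where $G_t$ is row-stochastic. Let $V_t^{(i,j)}$ count these reports, so that its law given $x_t$ is $\mathrm{Bin}(x_t^{(i)},q_t^{(i)}G_t^{(i,j)})$. With independent spurious counts $\hat y_t\sim\mathrm{Pois}(\kappa_{t,n})$, we observe

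$$
y_t=V_t^\top\mathbf 1+\hat y_t .
$$

**Case (II): aggregated incidence data.** Here $\|x_0\|=n$, $\delta_t=\mathbf 1$ and $\alpha_{t,n}=\kappa_{t,n}=0$. Given the latent process, draw $Y_t^{(i,j)}\sim\mathrm{Bin}(Z_t^{(i,j)},Q_t^{(i,j)})$ independently. For integers $0=\tau_0<\dots<\tau_R=T$, we observe the matrices

$$
y_r=\sum_{t=\tau_{r-1}+1}^{\tau_r}Y_t .
$$

## 4 Filtering recursions and Poisson Approximate Likelihoods

The filter takes an *input* $\phi=(\theta,\lambda_0,\alpha_{1:T},\kappa_{1:T})$ and data $z=(z_1,\dots,z_R)$. We allow $\lambda_0,\alpha_t,\kappa_t$ and $z$ to have any non-negative real entries, so that one definition serves for counts, rescaled counts and their limits.

Starting from $u_0=\lambda_0$, step $r$ computes a predicted state and a predicted observation,

$$
\lambda_r=F_r(u_{r-1},\phi),\qquad \mu_r=H_r(u_{r-1},\phi).
$$

It then uses $z_r$ to update $\lambda_r$ to $u_r$. The two versions below are algorithms 1 and 3 of [10]. In each weight $W^{(i,j)}$, a zero denominator forces a zero numerator, and we set $0/0=0$.

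### 4.1 Case (I)

The prediction maps are

$$
F_r(u,\phi)=\Phi_r(u\odot\delta_r)^\top\mathbf 1+\alpha_r,\qquad
H_r(u,\phi)=G_r^\top\big(q_r\odot F_r(u,\phi)\big)+\kappa_r .
$$

The update is

$$
u_r=\lambda_r-q_r\odot\lambda_r+Wz_r,\qquad
W^{(i,j)}=\frac{\lambda_r^{(i)}q_r^{(i)}G_r^{(i,j)}}{\mu_r^{(j)}} . \tag{4.1}
$$

### 4.2 Case (II)

Given $u$, put $\Lambda_t=\Phi_t(u)$ for $t=\tau_{r-1}+1$, and $\Lambda_t=\Phi_t(\Lambda_{t-1}^\top\mathbf 1)$ for $\tau_{r-1}+1<t\le\tau_r$. The prediction maps are

$$
F_r(u,\phi)=\Lambda_{\tau_r}^\top\mathbf 1,\qquad
H_r(u,\phi)=\sum_{t=\tau_{r-1}+1}^{\tau_r}\Lambda_t\odot Q_t .
$$

With the $\Lambda_t$ computed from $u=u_{r-1}$, the update is

$$
u_r=\big(\Lambda_{\tau_r}-\Lambda_{\tau_r}\odot Q_{\tau_r}+W\odot z_r\big)^\top\mathbf 1,\qquad
W^{(i,j)}=\frac{\Lambda_{\tau_r}^{(i,j)}Q_{\tau_r}^{(i,j)}}{\mu_r^{(i,j)}} . \tag{4.2}
$$

### 4.3 The PAL and the size of the update

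Write $\mu(\phi,z)=(\mu_1,\dots,\mu_R)$. The log-PAL $\ell_n(\theta)$ is the log-probability of $y$ under $\mathrm{Pois}(\mu(\phi,y))$, where the input $\phi$ consists of $\theta$, $\lambda_{0,n}(\theta)$, $\alpha_{1:T,n}(\theta)$ and $\kappa_{1:T,n}(\theta)$. We allow the value $-\infty$.

The central estimate holds for all inputs and all data.

**Lemma 1.** *In both cases,*

$$
\|u_r-F_r(u_{r-1},\phi)\|\le\|z_r-\mu_r\|,\qquad r=1,\dots,R .
$$

The proof is in appendix A.

Omitting the update gives the *deterministic model*

$$
\nu_0=\lambda_0,\qquad \nu_r=F_r(\nu_{r-1},\phi),\qquad h_r=H_r(\nu_{r-1},\phi).
$$

Its output $h(\phi)=(h_1,\dots,h_R)$ does not depend on any data.

## 5 Consistency of maximum PAL estimators

### 5.1 Notation and definitions

For each $n$ the data are generated with a fixed parameter $\theta^*\in\Theta$. All population sizes are realised on one probability space. In [10] they are independent, but any joint law will do. Put

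$$
z^n=n^{-1}y,\qquad
\phi^n(\theta)=\big(\theta,\;n^{-1}\lambda_{0,n}(\theta),\;n^{-1}\alpha_{1:T,n}(\theta),\;n^{-1}\kappa_{1:T,n}(\theta)\big).
$$

Under the assumptions below, $\phi^n(\theta)$ converges for each $\theta$ to

$$
\phi^\infty(\theta)=\big(\theta,\;\lambda_{0,\infty}(\theta),\;\alpha_{1:T,\infty}(\theta),\;\kappa_{1:T,\infty}(\theta)\big).
$$

Since $\mu_r(\phi,z)$ uses only $z_1,\dots,z_{r-1}$, the equation $z^*=\mu(\phi^\infty(\theta^*),z^*)$ defines an array $z^*$ recursively. The target set is

$$
\Theta^*=\{\theta\in\Theta:\ \mu(\phi^\infty(\theta),z^*)=z^*\}. \tag{5.1}
$$

In [10], $\mu_r(\phi^\infty(\theta),z^*)$ is called $\boldsymbol\mu_{r,\infty}(\theta^*,\theta)$ in case (I) and $\mathbf M_{r,\infty}(\theta^*,\theta)$ in case (II). Thus (5.1) is exactly the set $\Theta^*_{(I)}$ or $\Theta^*_{(II)}$ of that paper.

### 5.2 Assumptions

These are the assumptions of [10] for $t\le T$, with equivalent norms and with the constants merged. The constants $c,\gamma>0$ may depend on $\theta$ unless we say otherwise.

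**Assumption 1.** $\Theta$ is a compact subset of $\mathbb R^d$.

**Assumption 2.** Each of $K_{t,\eta}$, $q_t$, $Q_t$, $G_t$, $\delta_t$, $\alpha_{t,n}$, $\kappa_{t,n}$ is continuous in $\theta$, with support independent of $\theta$ and $n$. The entries of $\delta_t$ are positive. There are continuous functions $\alpha_{t,\infty}$ and $\kappa_{t,\infty}$ of $\theta$, with the same supports as $\alpha_{t,n}$ and $\kappa_{t,n}$, such that

$$
\|n^{-1}\alpha_{t,n}-\alpha_{t,\infty}\|+\|n^{-1}\kappa_{t,n}-\kappa_{t,\infty}\|\le c\,n^{-1/4-\gamma}.
$$

**Assumption 3.** We have $\|K_{t,\eta}-K_{t,\eta'}\|\le c\|\eta-\eta'\|$. Also $\operatorname{supp}(K_{t,\eta})\subseteq\operatorname{supp}(K_{t,\eta'})$ whenever $\operatorname{supp}(\eta)\subseteq\operatorname{supp}(\eta')$.

**Assumption 4.** There is a continuous function $\lambda_{0,\infty}$ of $\theta$ such that

$$
\|n^{-1}\lambda_{0,n}-\lambda_{0,\infty}\|\le c\,n^{-1/4-\gamma}.
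$$

All the vectors $\lambda_{0,n}(\theta)$ and $\lambda_{0,\infty}(\theta)$ have the same non-empty support. Under each $\theta$, we have $\mathbb E\|n^{-1}x_0-\lambda_{0,\infty}\|^4=O(n^{-1-\varepsilon})$ for some $\varepsilon>0$.

We isolate the uniformity which the theorem requires. Call $\theta$ **regular** if, for all $t$ and $\eta$,

$$
\begin{aligned}
\phi^n(\theta')&\to\phi^\infty(\theta)&&\text{as }(n,\theta')\to(\infty,\theta),\\
K_{t,\eta'}(\theta')&\to K_{t,\eta}(\theta)&&\text{as }(\eta',\theta')\to(\eta,\theta).
\end{aligned} \tag{5.2}
$$

If $c$ and $\gamma$ do not depend on $\theta$, then every point is regular. To see this, apply the triangle inequality through $\phi^\infty(\theta')$ in the first line and through $K_{t,\eta}(\theta')$ in the second.

### 5.3 Main consistency theorem and outline of the proof

**Following the deterministic model.** Lemma 1 and an induction in time show that the filter fits the data in the limit exactly when the deterministic model does.

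**Lemma 2.** *Let assumptions 2 and 3 hold. Let $\phi^k\to\phi$ and $z^k\to z$, and write $\theta_k$ and $\theta$ for the parameter components of $\phi^k$ and $\phi$. Suppose that $\theta$ is regular, or that $\theta_k=\theta$ for all $k$. Then*

$$
\mu(\phi^k,z^k)\to z\quad\Longleftrightarrow\quad h(\phi)=z .
$$

The proof is in appendix B.1.

**Identifiability.** For constant sequences, lemma 2 says that $\mu(\phi,z)=z$ if and only if $h(\phi)=z$. Hence

$$
z^*=h(\phi^\infty(\theta^*)),\qquad
\Theta^*=\{\theta\in\Theta:\ h(\phi^\infty(\theta))=z^*\}. \tag{5.3}
$$

So $\Theta^*$ consists of the parameters with the same deterministic output as $\theta^*$. This recovers the identifiability result of [10, section B.5].

**Law of large numbers.** The only probabilistic step concerns the true parameter alone, and does not involve the update.

**Lemma 3.** *Let assumptions 2–4 hold. Almost surely, $z^n\to z^*$, and $\operatorname{supp}(z^n)\subseteq\operatorname{supp}(z^*)$ for every $n$.*

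The proof is in appendix B.2.

**Convergence of the estimators.** We use lemma 2 once in each direction. From right to left, it shows that the residuals vanish at $\theta^*$. A maximiser fits at least as well, so its residuals vanish too. From left to right, the lemma then places its regular limit points in $\Theta^*$.

**Theorem 1.** *In case (I) or case (II), let assumptions 1–4 hold and let $\hat\theta_n$ maximise $\ell_n$. The following hold almost surely.*

*(a) We have $\mu(\phi^n(\hat\theta_n),z^n)\to z^*$, and every regular limit point of $(\hat\theta_n)$ lies in $\Theta^*$.*

*(b) If every point of $\Theta$ is regular, and in particular if $c$ and $\gamma$ do not depend on $\theta$, then*

$$
\operatorname{dist}(\hat\theta_n,\Theta^*)\to0 .
$$

The proof is in appendix B.3. Part (b) is theorem 1 of [10], with the uniformity made explicit. Part (a) holds under the assumptions exactly as printed there.

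## 6 Discussion and examples

The equicontinuity argument in [10, section B.3] takes a threshold $N(\omega)$ from pointwise convergence at two parameter values, and then uses it for all nearby pairs. The printed assumptions do not justify this step.

The next two examples satisfy assumptions 1–4 with $c$ depending on $\theta$, yet consistency fails. Each violates just one line of (5.2), so neither line can be dropped. In both we take $\Theta=[0,1]$, $\theta^*=1$ and

$$
g(s)=2\max\{0,\,1-|2s-1|\}.
$$

This function is Lipschitz, vanishes outside $(0,1)$, and has $g(1/2)=2$.

### 6.1 A rate constant which depends on the parameter

In case (I), take $m=T=1$, $x_0=n$, $K_{1,\eta}=\delta_1=G_1=1$, $q_1=\alpha_{1,n}=0$ and

$$
\kappa_{1,n}(\theta)=n\big(1+\theta+g(n\theta)\big).
$$

For fixed $\theta$ we have $g(n\theta)=0$ for all large $n$. So the assumptions hold with $\kappa_{1,\infty}(\theta)=1+\theta$, and $\Theta^*=\{1\}$.

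The PAL is the $\mathrm{Pois}(\kappa_{1,n}(\theta))$ likelihood of $y_1\sim\mathrm{Pois}(2n)$. Consider the event $2<y_1/n<3$, whose probability tends to $1/2$. On it, the equation $\kappa_{1,n}(\theta)=y_1$ has a solution in $[0,1/(2n)]$, by the intermediate value theorem. It has none in $[1/n,1]$, where $\kappa_{1,n}\le 2n$. Its solutions are exactly the maximisers, so every maximiser is at most $1/n$. Thus no choice of maximisers converges to $\Theta^*$, even in probability.

### 6.2 A Lipschitz constant which depends on the parameter

In case (II), take $m=T=2$, $\tau_r=r$ and $x_0\sim\mathrm{Mult}(n,(1/2,1/2))$. Let every entry of $Q_t$ be one, and let $K_{1,\eta}$ be the identity. Let both rows of $K_{2,\eta}(\theta)$ be $(p,1-p)$, where, with $s=|\eta^{(1)}-1/2|$,

$$
p=p(s,\theta)=\frac{1+\theta+g(s/\theta)}{5}\quad(\theta>0),\qquad p(s,0)=\frac15 .
$$

The function $p$ takes values in $[1/5,4/5]$. It is continuous in $\theta$ for each $s$, and Lipschitz in $s$ for each $\theta$. So the assumptions hold. The deterministic model has $s=0$, which gives $\Theta^*=\{1\}$.

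The first update recovers $x_0$ exactly. Put $s_n=|x_0^{(1)}/n-1/2|$ and $A_n=x_2^{(1)}$. Up to a term free of $\theta$,

$$
\ell_n(\theta)=A_n\log p(s_n,\theta)+(n-A_n)\log\big(1-p(s_n,\theta)\big).
$$

Almost surely $s_n\to0$ and $A_n/n\to2/5$. For odd $n$ we have $s_n>0$, and $p(s_n,\cdot)$ takes every value in $[1/5,3/5]$ on $[0,2s_n]$. For all large odd $n$, that interval therefore contains a solution of $p(s_n,\theta)=A_n/n$, which is a maximiser. The smallest maximiser tends to $0$ along the odd integers, almost surely.

### 6.3 Extensions and opportunities for further research

The proof gives more than we have stated. It uses the support conditions only at $\theta^*$, and never uses positivity of $\delta_t$. So $\Theta$ may include points at which a transmission rate or a reporting probability drops to zero, which assumption 2 excludes. Exact maximisation is also unnecessary: it is enough that $\ell_n(\hat\theta_n)\ge\ell_n(\theta^*)-o(n)$.

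The method does need the rescaled residuals to vanish at the true parameter. This generally fails for the individual-level observations of [7], and we do not know an equally short argument in that setting.

## A Proof for section 4

*Proof of lemma 1.* In case (I), the matrix $W$ of (4.1) is non-negative. Its column sums are at most one, because

$$
\mu_r^{(j)}=\sum_i\lambda_r^{(i)}q_r^{(i)}G_r^{(i,j)}+\kappa_r^{(j)} .
$$

The identity $W^{(i,j)}\mu_r^{(j)}=\lambda_r^{(i)}q_r^{(i)}G_r^{(i,j)}$ holds even when $\mu_r^{(j)}=0$. Summing it over $j$ gives $W\mu_r=q_r\odot\lambda_r$. Hence

$$
u_r-\lambda_r=W(z_r-\mu_r),
$$

and the bound on the column sums gives the claim.

In case (II), the entries of $W$ in (4.2) lie in $[0,1]$, and $W\odot\mu_r=\Lambda_{\tau_r}\odot Q_{\tau_r}$. Hence

$$
u_r-\lambda_r=\big(W\odot(z_r-\mu_r)\big)^\top\mathbf 1,
$$

which again has norm at most $\|z_r-\mu_r\|$. ∎

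## B Proofs for section 5

### B.1 Following the deterministic model

*Proof of lemma 2.* We first note that, for non-negative vectors,

$$
v^k\to v\quad\Longrightarrow\quad\Phi_t(v^k;\theta_k)\to\Phi_t(v;\theta). \tag{B.1}
$$

If $v=0$, this follows from $\|\Phi_t(v^k;\theta_k)\|=\|v^k\|$. If $v\neq0$, then $\eta(v^k)\to\eta(v)$, and we use (5.2) when $\theta$ is regular, or assumption 3 when $\theta_k=\theta$. The maps $F_r$ and $H_r$ are built from the $\Phi_t$ by composition, sums and products with continuous coefficients. So $v^k\to v$ also implies

$$
F_r(v^k,\phi^k)\to F_r(v,\phi),\qquad H_r(v^k,\phi^k)\to H_r(v,\phi). \tag{B.2}
$$

Let $u_r^k,\mu_r^k$ be computed by the filter from $(\phi^k,z^k)$, and let $\nu_r,h_r$ be computed by the deterministic model from $\phi$. Assume that one side of the claimed equivalence holds. We show by induction that, for $r=1,\dots,R$,

$$
\mu_r^k\to z_r,\qquad h_r=z_r,\qquad u_r^k\to\nu_r .
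$$

This gives both sides.

We have $u_0^k\to\nu_0$ because $\phi^k\to\phi$. Suppose that $u_{r-1}^k\to\nu_{r-1}$. By (B.2), $\mu_r^k\to h_r$. The statements $\mu_r^k\to z_r$ and $h_r=z_r$ are therefore equivalent. One of them is assumed, so both hold. Lemma 1 and (B.2) now give

$$
\|u_r^k-\nu_r\|\le\|z_r^k-\mu_r^k\|+\|F_r(u_{r-1}^k,\phi^k)-F_r(\nu_{r-1},\phi)\|\to0 .
$$

This completes the induction. ∎

### B.2 Law of large numbers

*Proof of lemma 3.* Everything here is evaluated at $\theta^*$, and $\nu_r,h_r$ are computed from $\phi^\infty(\theta^*)$. For non-negative random arrays $X_n$ and a deterministic array $a$, write $X_n\rightsquigarrow a$ if, almost surely,

$$
n^{-1}X_n\to a\qquad\text{and}\qquad\operatorname{supp}(X_n)\subseteq\operatorname{supp}(a)\ \text{ for all }n .
$$

This relation can be checked entry by entry, and is preserved by sums. We use the following rule.

> $(\ast)$ If $X_n$ is conditionally binomial or Poisson, with conditional mean $B_n\rightsquigarrow b$, then $X_n\rightsquigarrow b$.

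To prove it, recall that a binomial or Poisson variable with mean $B$ has fourth central moment at most $B+3B^2$. By the conditional Markov inequality, for each $\varepsilon>0$,

$$
\mathbb P\big(|X_n-B_n|>\varepsilon n,\ B_n\le(b+1)n\big)\le\frac{(b+1)n+3(b+1)^2n^2}{\varepsilon^4n^4}.
$$

The right side is summable, and almost surely $B_n\le(b+1)n$ for all large $n$. The Borel–Cantelli lemma gives $X_n/n\to b$ almost surely. If $b=0$, then $B_n=0$, so $X_n=0$ almost surely. This proves $(\ast)$.

We now suppress the index $n$ on the model's counts. Assumption 4, Markov's inequality and the Borel–Cantelli lemma give $x_0/n\to\lambda_{0,\infty}$ almost surely. Entries of $x_0$ outside $\operatorname{supp}(\lambda_{0,\infty})$ have mean zero. Hence $x_0\rightsquigarrow\lambda_{0,\infty}=\nu_0$. By assumption 2 and $(\ast)$, we also have $\hat x_t\rightsquigarrow\alpha_{t,\infty}$ and $\hat y_t\rightsquigarrow\kappa_{t,\infty}$.

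Suppose that $x_{t-1}\rightsquigarrow a$. By $(\ast)$, $\bar x_{t-1}\rightsquigarrow a\odot\delta_t$. The map $\Phi_t$ is homogeneous, is continuous by (B.1), and preserves inclusion of supports by assumption 3. So $\Phi_t(\bar x_{t-1})\rightsquigarrow\Phi_t(a\odot\delta_t)$. Given $\bar x_{t-1}$, the entries of $Z_t$ are binomial with means $\Phi_t(\bar x_{t-1})$. Applying $(\ast)$ again,

$$
Z_t\rightsquigarrow\Phi_t(a\odot\delta_t),\qquad
x_t\rightsquigarrow\Phi_t(a\odot\delta_t)^\top\mathbf 1+\alpha_{t,\infty}. \tag{B.3}
$$

In case (I), iterating (B.3) gives $x_r\rightsquigarrow\nu_r$. Then $V_r^{(i,j)}\rightsquigarrow\nu_r^{(i)}q_r^{(i)}G_r^{(i,j)}$ by $(\ast)$. Summing over $i$ and adding $\hat y_r$ gives $y_r\rightsquigarrow h_r$.

In case (II), iterating (B.3) gives $x_{\tau_r}\rightsquigarrow\nu_r$, and $Z_t\rightsquigarrow\Lambda_t$ for $\tau_{r-1}<t\le\tau_r$, where the $\Lambda_t$ are computed from $u=\nu_{r-1}$. Then $Y_t\rightsquigarrow\Lambda_t\odot Q_t$ by $(\ast)$. Summing over $t$ gives $y_r\rightsquigarrow h_r$.

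In both cases $y\rightsquigarrow h(\phi^\infty(\theta^*))$, which equals $z^*$ by (5.3). ∎

### B.3 Convergence of maximum PAL estimators

*Proof of theorem 1.* For non-negative arrays of the same shape, let

$$
D(a,b)=\sum_i\Big(a^{(i)}\log\frac{a^{(i)}}{b^{(i)}}-a^{(i)}+b^{(i)}\Big),
$$

where $i$ runs over all entries. A term equals $b^{(i)}$ if $a^{(i)}=0$, and equals $+\infty$ if $b^{(i)}=0<a^{(i)}$. Applying $\log s\le s-1$ with $s=\sqrt{b^{(i)}/a^{(i)}}$ to the remaining terms gives

$$
D(a,b)\ge\sum_i\Big(\sqrt{a^{(i)}}-\sqrt{b^{(i)}}\Big)^2. \tag{B.4}
$$

Write $\mu^n(\theta)=\mu(\phi^n(\theta),z^n)$. Dividing $\lambda_0,\alpha_{1:T},\kappa_{1:T}$ and the data by $n$ leaves the weights $W$ unchanged, and divides every $u_r$ and $\mu_r$ by $n$. The Poisson means in the PAL are therefore $n\mu^n(\theta)$, and

$$
\ell_n(\theta)=C_n-nD\big(z^n,\mu^n(\theta)\big). \tag{B.5}
$$

Here $C_n$ is the log-probability of $y$ under $\mathrm{Pois}(y)$, which is finite and free of $\theta$.

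Fix an outcome for which the conclusion of lemma 3 holds. The rest of the argument is deterministic.

By (5.3) and lemma 2, with the parameter held at $\theta^*$, we have $\mu^n(\theta^*)\to z^*$. It follows that

$$
D\big(z^n,\mu^n(\theta^*)\big)\to0 .
$$

Indeed, at an entry where $z^*$ is positive, both arguments tend to the same positive number. At any other entry $z^n$ is zero, so the term equals that entry of $\mu^n(\theta^*)$, which tends to zero.

Since $\hat\theta_n$ is a maximiser, (B.5) gives

$$
D\big(z^n,\mu^n(\hat\theta_n)\big)\le D\big(z^n,\mu^n(\theta^*)\big)\to0 .
$$

By (B.4) and $z^n\to z^*$, we conclude that $\mu^n(\hat\theta_n)\to z^*$.

Suppose that $\hat\theta_{n_k}\to\theta$ along a subsequence, with $\theta$ regular. Then $\phi^{n_k}(\hat\theta_{n_k})\to\phi^\infty(\theta)$ by (5.2). Lemma 2 gives $h(\phi^\infty(\theta))=z^*$, so $\theta\in\Theta^*$ by (5.3). This proves (a).

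For (b), suppose that a subsequence of $(\hat\theta_n)$ stayed at distance at least $\varepsilon>0$ from $\Theta^*$. By compactness it would have a limit point in $\Theta\setminus\Theta^*$. That point would be regular, contradicting (a). ∎
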